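# A Short Convergence Proof for Tensor Completion by Tensor Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou, Lu, Lin and Zhang [1] complete a 3-way tensor by alternating minimization over two small factors. Their main theorem bounds the decrease of the objective in each iteration and states that every accumulation point is a Karush-Kuhn-Tucker (KKT) point. We derive both conclusions from one observation: the normal equation of the first factor update survives the second update. Pythagoras' theorem then gives the decrease exactly, and the same equation gives stationarity in the limit. The proof needs no boundedness or full-rank assumption, no formula for the change of the product, and no general convergence theorem. It also covers the rank-decreasing step of [1]. The finitely many rank truncations must be excepted from the descent statement, and we show by an example that this exception is unavoidable.**

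***Index Terms*—Tensor Completion, Alternating Minimization, Convergence Analysis.**

## I. Introduction

Low-rank completion asks for the missing entries of a matrix or tensor that is close to one of low rank. A common approach fits a product $XY$ of two small factors to an auxiliary variable $C$ that agrees with the observations, and minimizes over $C$, $X$ and $Y$ in turn. Wen *et al.* [2] developed this approach for matrices, and Xu *et al.* [3] applied it to the unfoldings of a tensor. Zhou *et al.* [1] combined it with the t-product [4] to obtain the algorithm TCTF.

The convergence of these methods is not immediate. The factors may lose rank, so the subproblems need not have unique solutions and the updates need not be continuous. The analysis in [3], which follows [2], deals with this by expressing the change of $XY$ through the singular vectors of the factors. Zhou *et al.* adapt that analysis to prove their main result [1, Theorem 2], and Yu and Zhang [5] obtain similar conclusions for a related model. Alternatively, stationarity can be deduced from the block Gauss-Seidel theory of Grippo and Sciandrone [6], as Gillis *et al.* [7] do for another three-block model. That theory does not supply the descent inequality of [1].

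In this paper we work with the new residual instead of the change of the product. The contributions are as follows.

(1) We prove both parts of [1, Theorem 2] by a single short argument. The descent inequality keeps its constant and is sharpened to an identity.

(2) We account for the rank-decreasing step. The KKT conclusion holds for the complete algorithm. The descent inequality holds for every alternating sweep, but a rank truncation after the sweep can increase the objective.

## II. Notations and Preliminaries

### A. Notations

For a tensor $\mathcal A$ of size $n_1\times n_2\times n_3$, apply the discrete Fourier transform (DFT) along the third dimension, and let $\bar A$ be the block diagonal matrix formed from the $n_3$ resulting frontal slices. On the space of such matrices we use

$$\langle A,B\rangle=\frac1{n_3}\operatorname{Re}\operatorname{tr}(A^*B),\qquad \|A\|^2=\frac1{n_3}\|A\|_F^2 ,$$

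where $A^*$ is the conjugate transpose. Tensors may be complex, which includes the real case. The set of observed positions is $\Omega$, and $P_\Omega$ sets all other entries of a tensor to zero.

### B. Basic Knowledge

The DFT matrix satisfies $F^*F=n_3I$, so $\mathcal A\mapsto\bar A$ is a bijective linear isometry from the Frobenius norm to $\|\cdot\|$. It therefore carries $P_\Omega$ to an orthogonal projection on block diagonal matrices, which we denote by $P$. The t-product of two tensors is the tensor whose block diagonal matrix is the product of theirs [4]. Hence we can work with matrices throughout.

The pseudo-inverse $A^\dagger=(A^*A)^\dagger A^*=A^*(AA^*)^\dagger$ of a block diagonal matrix is taken block by block. By definition, $AA^\dagger A=A$, and both $AA^\dagger$ and $A^\dagger A$ are Hermitian. Thus every matrix $A$ satisfies

$$(I-AA^\dagger)A=0,\qquad A^*(I-AA^\dagger)=0,\qquad A^\dagger AA^*=A^*. \tag{1}$$

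## III. Convergence of Tensor Factorization

We first recall the model and the algorithm, and then prove the theorem. After that we examine rank truncation and compare the proof with earlier ones.

### A. Formulation of Tensor Factorization

We write $X,Y,C,M$ for the block diagonal matrices called $\hat X,\hat Y,\bar C,\bar M$ in [1]. The matrix $M$ represents the data, and the $i$-th blocks of $X$ and $Y$ have sizes $n_1\times r_i$ and $r_i\times n_2$. The model [1, Eqn. (13)] is

$$\min_{X,Y,C}\ f(X,Y,C)=\tfrac12\|C-XY\|^2,\quad\text{s.t. } P(C)=P(M). \tag{2}$$

### B. Optimization of Tensor Factorization

The algorithm of [1] reads as follows. We omit its stopping test, so that the sequence of iterates is infinite.

> **Algorithm 1** TCTF [1]
>
> **Initialize:** $X_0$ and $Y_0$, with inner block sizes $r_1^0,\dots,r_{n_3}^0$.
>
> **For** $k=0,1,2,\dots$ **do**
> 1. $C_{k+1}=X_kY_k+P(M-X_kY_k)$.
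> 2. $X_{k+1}=C_{k+1}Y_k^\dagger$.
> 3. $Y_{k+1}=X_{k+1}^\dagger C_{k+1}$.
> 4. If a rank test is met, keep or lower each $r_i$. Replace the $i$-th blocks of $X_{k+1}$ and $Y_{k+1}$ by $U\Sigma$ and $V^*$, where $U\Sigma V^*$ consists of the leading $r_i$ terms of the singular value decomposition (SVD) of their product.

We say that Step 4 *truncates* if it lowers some $r_i$. This happens at most $\sum_i r_i^0$ times. The particular rank test, recalled in Sec. III-D, plays no role in the proof.

Step 1 ensures that $P(C_k)=P(M)$ for $k\ge1$. The algorithm never uses $C_0$, and we let it be any matrix satisfying this constraint.

### C. Convergence Analysis

In terms of the residual $R=C-XY$, the KKT conditions [1, Eqn. (18)] are

$$RY^*=0,\qquad X^*R=0,\qquad R-P(R)=0,\qquad P(C)=P(M), \tag{3}$$

together with $P(R)+Q=0$, which only defines the multiplier $Q$. Put

$$R_k=C_k-X_kY_k,\qquad f_k=\tfrac12\|R_k\|^2,$$

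$$D_k=X_{k+1}Y_{k+1}-X_kY_k,\qquad E_k=R_k-P(R_k).$$

**Theorem 1.** *Every run of Algorithm 1 has the following properties.*

(1) *In each iteration, the output of Steps 1–3 satisfies*

$$f_k-f_{k+1}=\tfrac12\|D_k\|^2+\tfrac12\|E_k\|^2\ \ge\ \frac1{2n_3}\|X_{k+1}Y_{k+1}-X_kY_k\|_F^2 . \tag{4}$$

*So does the output of Step 4, unless that step truncates.*

(2) *Every accumulation point of $\{(X_k,Y_k,C_k)\}$ satisfies the KKT conditions (3).*

*Proof.* Consider the output of Steps 1–3. Step 2 and Eqn. (1) give the normal equation $C_{k+1}Y_k^*=X_{k+1}Y_kY_k^*$. Step 3 gives $R_{k+1}=(I-X_{k+1}X_{k+1}^\dagger)C_{k+1}$. Hence, by Eqn. (1),

$$X_{k+1}^*R_{k+1}=0,\qquad R_{k+1}Y_k^*=(I-X_{k+1}X_{k+1}^\dagger)X_{k+1}Y_kY_k^*=0. \tag{5}$$

If Step 4 acts without truncating, it keeps the product and multiplies $X_{k+1}$ on the right by a matrix, since $U\Sigma=X(YV)$ in each block. So (5) remains true in that case.

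By (5), $R_{k+1}$ is orthogonal to $X_{k+1}Y_{k+1}$ and to $X_kY_k$, and therefore to $D_k$. Since $P(C_k)=P(M)$, Step 1 says that $P(R_k)=C_{k+1}-X_kY_k=D_k+R_{k+1}$. Thus

$$R_k=E_k+(D_k+R_{k+1}), \tag{6}$$

and both sums are orthogonal. Applying Pythagoras' theorem twice gives (4).

After the last truncation, (4)–(6) hold in every iteration. The numbers $f_k\ge0$ then decrease to a limit, so (4) forces $D_k\to0$ and $E_k\to0$. By (5) and (6), all large $k$ satisfy

$$R_kY_k^*=(E_k+D_k)Y_k^*,\qquad X_k^*R_k=0,\qquad R_k-P(R_k)=E_k,\qquad P(C_k)=P(M).$$

Along any convergent subsequence of the iterates, these four equations tend to the four equations (3). ∎

The inequality in (4) is [1, Eqn. (19)], and the second property is the second part of [1, Theorem 2]. The boundedness assumed in [1] serves only to guarantee that an accumulation point exists. When the ranks are fixed, (4) holds for all $k$.

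### D. Rank Estimation

The statement in [1] makes no exception for truncation. We now show that it must be read with this exception, even for bounded runs.

The test in [1, Sec. III-D] takes the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $X^*X$ and their quotients $q_j=\lambda_j/\lambda_{j+1}$. If $q_t$ is the largest quotient, the test is met when

$$\tau=\frac{(t-1)q_t}{\sum_{j\ne t}q_j}\ge10 .$$

The total rank then becomes the number of leading eigenvalues needed to reach 95% of their sum.

**Example 1.** Let $n_3=1$ and let all entries be observed, so that $C_k=M$ for every $k$. Take

$$M=\operatorname{diag}(8,8,2,1),\qquad X_0=I_4,\qquad Y_0=\operatorname{diag}(2,2,\tfrac12,1).$$

For $k=0$, Steps 2 and 3 return $\operatorname{diag}(4,4,4,1)$ and $Y_0$, whose product is $M$. In later iterations the factors come from a truncated SVD of $M$, and Steps 2 and 3 leave them unchanged. Step 4 acts as follows.

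| $k$ | Eigenvalues | $\tau$ | Share kept | $X_{k+1}Y_{k+1}$ | $f_{k+1}$ |
|---|---|---|---|---|---|
| 0 | $16,16,16,1$ | $16$ | $48/49$ | $\operatorname{diag}(8,8,2,0)$ | $1/2$ |
| 1 | $64,64,4$ | $16$ | $32/33$ | $\operatorname{diag}(8,8,0,0)$ | $5/2$ |

From then on the eigenvalues are $64,64$, the rank stays at two, and the factors have constant norms. The run is bounded, yet $f_2>f_1$. Descent across a truncation is therefore false in general, and it is the only assertion of [1, Theorem 2] that Theorem 1 leaves out.

### E. Differences from Prior Work

We first compare our proof with the analysis of Wen *et al.* [2] and Xu *et al.* [3]. Our reference is the version in [3]. We have not seen the supplement containing the proof in [1], which its authors describe as following [3].

(1) The fact that the two factor updates lower the objective by exactly $\frac12\|D_k\|^2$ is [3, Lemma 4.2], modeled on [2, Lemma 3.1]. The proof in [3] takes compact SVDs of two factors and derives a formula for the change of the product in each half-step. It regroups the sum into two orthogonal terms, and then evaluates both its norm and its inner product with the old residual. Here the single line (5) replaces that computation.

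(2) The relations (5) are implicit in those formulas, in particular in [3, Eqn. (20)]. Our contribution is to obtain them directly and to use them for both halves of the theorem. Once descent is proved, stationarity costs only a multiplication of (6) by $Y_k^*$.

Next we compare it with the general theory. For fixed ranks, the KKT conclusion also follows from [6] in the manner of [7], because $f$ is strictly convex in $C$. That route leaves the limit argument to a general theorem, and it still needs a separate proof of (4). The proof above uses only Eqn. (1), Pythagoras' theorem, and the convergence of a monotone sequence.

Three further points have precedents. Boundedness is already absent from the fixed-rank result [3, Theorem 4.1]. Yu *et al.* [8] discard the iterations before the ranks stabilize when analyzing a regularized variant of TCTF. Finally, using Pythagoras' theorem to show that successive differences vanish is a classical step in the study of alternating projections [9].

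## IV. Conclusion

In TCTF the new residual is annihilated by the new left factor and by the old right factor. This splits the old residual into pieces whose squared norms add, which yields the descent inequality of [1] with its exact remainder. The same splitting shows that all accumulation points are KKT points. Rank truncation can interrupt the descent finitely many times, but it does not affect the KKT conclusion.
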